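# The Limit of the Moment Approach: Exact Worst-Case Ratios for Symmetric Tensors with Linearly Independent Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well moment relaxations approximate the nuclear norm of a real symmetric tensor of order $m\ge3$ whose unit-norm factors form a matrix with smallest singular value at least $\sigma$. The worst-case ratio over all dimensions is an explicit Chebyshev function of $\sigma$, and it is the same at every fixed level of the Lasserre hierarchy. At order three it equals $\frac{3\sqrt3}{2}\sigma^2\sqrt{1-\sigma^2}$ for $\sigma^2\le2/3$, and 1 otherwise. When the ratio is below 1, it is approached by tensors with pairwise nearly orthogonal factors that measure optimization recovers uniquely. The factor matrices of these examples have large operator norm. Under the Exponential Time Hypothesis, no polynomial-time computable convex relaxation has a better ratio. At order three, computing the nuclear norm on this class is NP-hard for every fixed $\sigma^2<2/3$.

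## 1. Introduction

The nuclear norm of a symmetric tensor is the least total weight needed to write it as a combination of unit rank-one tensors. Tang and Shah (2015) view it as an optimization over measures on the sphere, and relax it by a hierarchy of semidefinite programs (SDPs). For third order tensors whose factor matrix satisfies $\|X^TX-I\|\le0.0016$, they prove that the measure optimization and the smallest SDP both return the factors. They also suggest, informally, that a small SDP succeeds roughly whenever the measure optimization does.

This work asks how far their conclusions extend as the conditioning of $X$ deteriorates. We keep the factors linearly independent, so that Jennrich's algorithm finds them (Harshman, 1970). One might expect the nuclear norm to be tractable in this setting, or at least that higher levels of the hierarchy would tolerate worse conditioning. In the worst case, both expectations fail.

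We make three contributions. First, for every order and every lower bound on the smallest singular value of $X$, we construct a sum-of-squares (SOS) dual polynomial that gives the smallest SDP an explicit approximation ratio. Second, we show that no fixed level of the hierarchy has a better ratio, even on incoherent decompositions that the measure optimization recovers uniquely. Third, assuming the Exponential Time Hypothesis (ETH), we extend this limit to all efficient convex relaxations. The negative results come from a construction that hides an arbitrary tensor inside a decomposition with linearly independent factors.

## 2. Connections to Prior Art

Orthogonal decompositions attain the nuclear norm (Derksen, 2016; Friedland & Lim, 2018), and Potechin and Steurer (2017) use SOS certificates for them in tensor completion. Li et al. (2016) study the measure optimization for nonsymmetric overcomplete tensors, under assumptions that include incoherence and upper bounds on the norms of the factor matrices. Kivva and Potechin (2020) prove that a degree-four SDP is exact for up to $n^{3/2}/\mathrm{polylog}(n)$ random nonsymmetric components. Nie (2017) studies the convergence of the hierarchy. These works give sufficient conditions for exactness or convergence. We determine the worst-case loss when exactness fails.

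Lower bounds are known for unrestricted tensors. The spectral and nuclear norms are NP-hard to compute (Hillar & Lim, 2013; Friedland & Lim, 2018). Under ETH, the spectral norm and the $2\to4$ matrix norm are hard to approximate within constant factors (Harrow & Montanaro, 2013; Barak et al., 2012). Tang, Han and Zhang (2026) give conditional lower bounds with larger factors. Gaps for the hierarchy appear in Hopkins et al. (2017) and Harrow et al. (2019). These results do not address a prescribed bound on the conditioning of the factors. We know of no earlier matching upper and lower bounds for such a class.

Several of our tools are borrowed. The dual polynomial method follows Tang and Shah, whose certificate is also a sum of squared coordinates times linear forms. Our Chebyshev polynomial is the extremal polynomial in Schur's (1919) version of Markov's inequality. Lemma 4 is a variant of a known gap for the $2\to4$ norm, amplified by tensor powers (Harrow et al., 2019; Hopkins & Tiegel, 2026). The passage from hardness of optimization to hardness of approximating convex sets follows Harrow and Montanaro.

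## 3. Model and Algorithm

### 3.1. Model for tensor decomposition

Fix $m\ge3$. For $0<\sigma\le1$, let $\mathcal T_m(\sigma)$ consist of the real symmetric tensors, in any dimension $n$, of the form

$$A=\sum_{p=1}^r\lambda_p(x^p)^{\otimes m},\qquad \lambda_p\neq0,\quad\|x^p\|=1,\quad X^TX\succeq\sigma^2I_r, \tag{1}$$

where $X=[x^1,\dots,x^r]$. The condition of Tang and Shah gives (1) with $\sigma^2=0.9984$. The *coherence* of the decomposition is $\max_{p\ne j}|\langle x^p,x^j\rangle|$.

The nuclear norm is a minimum over signed measures:

$$\|A\|_*=\min\Big\{\|\mu\|_{\rm TV}:\ A=\int_{\mathbb S^{n-1}}x^{\otimes m}\,d\mu\Big\}. \tag{2}$$

We call (1) the *unique atomic decomposition* if it is the only solution of (2), after identifying $\delta_{-x}$ with $(-1)^m\delta_x$. For odd $m$, this is uniqueness among nonnegative measures once the signs are absorbed into the factors.

We identify a form $q$ of degree $m$ with its tensor in $S^m(\mathbb R^n)$, and write $\|q\|_\infty$ for the maximum of $|q|$ on the sphere. This norm is dual to $\|\cdot\|_*$. Banach's theorem (1938) states that

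$$|\langle q,u_1\otimes\cdots\otimes u_m\rangle|\le\|q\|_\infty\|u_1\|\cdots\|u_m\|. \tag{3}$$

Let $T\in\mathbb R^n\otimes W^{\otimes(m-1)}$, where $W\subseteq\mathbb R^n$ has dimension $D$. Expanding the last $m-1$ modes in an orthonormal basis, and applying (3) and Cauchy–Schwarz, bounds the symmetrization of $T$:

$$\|\operatorname{sym}T\|_*\le D^{(m-1)/2}\|T\|_F. \tag{4}$$

### 3.2. Moment relaxation

Let $k\ge\lceil m/2\rceil$. Denote by $\mathcal P_k$ the linear functionals on polynomials of degree at most $2k$ that are nonnegative on squares and vanish on multiples of $\|x\|^2-1$. The level-$k$ relaxation is the SDP

$$\|A\|_{k,*}=\inf\big\{L_+(1)+L_-(1):\ L_\pm\in\mathcal P_k,\ (L_+-L_-)(x^{\otimes m})=A\big\}. \tag{5}$$

For odd $m$, the substitution $x\mapsto-x$ absorbs $L_-$ into $L_+$. For $m=3$, (5) is therefore program (9) of Tang and Shah.

The function $\|\cdot\|_{k,*}$ is absolutely homogeneous and subadditive. It is nondecreasing in $k$ and is at most $\|\cdot\|_*$. If $J$ is a linear isometric embedding, pushing the functionals forward gives

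$$\|J^{\otimes m}A\|_{k,*}\le\|A\|_{k,*}. \tag{6}$$

Such an embedding leaves the nuclear norm unchanged.

A polynomial of degree at most $2k$ is *$k$-SOS* if it agrees on the sphere with a sum of squares of polynomials of degree at most $k$. A polynomial vanishing on the sphere is divisible by $\|x\|^2-1$, so every $L\in\mathcal P_k$ is nonnegative on $k$-SOS polynomials.

## 4. Main Results

Both directions of our analysis use dual polynomials, through the following standard facts.

**Proposition 1.** *Let $A$ be as in (1), and let $q$ be a form of degree $m$.*

1. *If $q(x^p)=\operatorname{sign}\lambda_p$ for all $p$, and $|q|<1$ on the sphere outside $\{\pm x^p\}$, then (1) is the unique atomic decomposition.*
2. *If $1-q$ and $1+q$ are $k$-SOS, then $\|A\|_{k,*}\ge\sum_p\lambda_pq(x^p)$.*

Let $T_m$ be the Chebyshev polynomial, so that $T_m(\cos\phi)=\cos m\phi$. Define

$$c=\cos\frac{\pi}{2m},\qquad \sigma_m^2=1-\frac{\cos^2(\pi/m)}{c^2},\qquad
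\rho_m(\sigma)=\begin{cases}-T_m\big(c\sqrt{1-\sigma^2}\big),&\sigma\le\sigma_m,\\ 1,&\sigma\ge\sigma_m.\end{cases}$$

The function $\rho_m$ increases strictly from 0 to 1 on $[0,\sigma_m]$.

**Theorem 1.** *For every $m\ge3$, $0<\sigma\le1$ and fixed $k\ge\lceil m/2\rceil$,*

$$\inf_{A\in\mathcal T_m(\sigma)}\frac{\|A\|_{k,*}}{\|A\|_*}=\rho_m(\sigma).$$

*Moreover, every decomposition (1) satisfies $\|A\|_{k,*}\ge\rho_m(\sigma)\sum_p|\lambda_p|$.*

The ratio does not depend on $k$, so the smallest SDP has the same worst-case guarantee as every larger fixed level. At order three,

$$\rho_3(\sigma)=\tfrac{3\sqrt3}{2}\,\sigma^2\sqrt{1-\sigma^2}\qquad\text{for }\sigma^2\le\sigma_3^2=\tfrac23.$$

For example, the ratio at $\sigma^2=1/2$ is about $0.919$. At higher orders, $\sigma_4^2=\sqrt2-1$ and $\sigma_m^2\sim3\pi^2/(4m^2)$.

The infimum is unchanged if we also require incoherence and the success of the measure optimization.

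**Theorem 2.** *Fix $m\ge3$, $0<\sigma<\sigma_m$, $k\ge\lceil m/2\rceil$ and $\varepsilon>0$. In arbitrarily large dimensions $n$, there is a decomposition (1) with coherence at most $n^{-1/(4m^2)}$ that is the unique atomic decomposition of $A$ and satisfies*

$$\|A\|_{k,*}\le(\rho_m(\sigma)+\varepsilon)\|A\|_*.$$

For small $\varepsilon$, the true moments are thus suboptimal in the SDP by a constant factor. The informal principle of Tang and Shah fails in the worst case for every $\sigma<\sigma_m$.

Theorem 2 rests on the following construction, which makes no reference to SOS.

**Proposition 2.** *Fix $m\ge3$ and $0<\sigma<\sigma_m$. There are constants $\gamma,K$ such that, for all large $d$, there are a dimension $n\le2^{m+1}d^{m^2}$ and a linear map $\Lambda:S^m(\mathbb R^d)\to S^m(\mathbb R^n)$ with the following properties. The map $\Lambda$ is an average of maps $J^{\otimes m}$ with $J$ an isometric embedding, and is computable in polynomial time. For every $B$ with $\|B\|_*=1$, there is a decomposition (1) in $\mathbb R^n$ such that*

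1. *its coherence is at most $n^{-1/(4m^2)}$;*
2. *it is the unique atomic decomposition of $A$, and $\|A\|_*=1$;*
3. $\|A-\gamma\Lambda B\|_*\le\rho_m(\sigma)+K/d.$

A relaxation that beats $\rho_m(\sigma)$ by a constant must therefore detect a constant fraction of the norm of an arbitrary tensor $B$.

Condition (1) is one-sided, and our examples have $\|X\|\to\infty$. We do not determine the ratio when $\|X\|$ is bounded as well.

## 5. Extensions

### 5.1. Other convex relaxations

An *efficient convex relaxation* is a family of convex functions $\mathcal N:S^m(\mathbb R^n)\to\mathbb R$, one for each $n$, with $\mathcal N\le\|\cdot\|_*$. We require that one deterministic algorithm evaluate them on rational inputs in time polynomial in the input length and the number of bits of accuracy. ETH states that for some $\delta>0$, 3-SAT on $N$ variables cannot be solved in time $O(2^{\delta N})$.

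**Theorem 3.** *Assume ETH. Fix $m\ge3$, $0<\sigma<\sigma_m$ and $\varepsilon>0$. No efficient convex relaxation satisfies $\mathcal N(A)\ge(\rho_m(\sigma)+\varepsilon)\|A\|_*$ for all $A\in\mathcal T_m(\sigma)$. This remains true if the inequality is required only for tensors with properties 1 and 2 of Proposition 2.*

### 5.2. Arbitrary algorithms

By Theorem 1, the nuclear norm on $\mathcal T_3(\sigma)$ is the value of the smallest SDP when $\sigma^2\ge2/3$. It becomes intractable immediately below this value.

**Theorem 4.** *For every fixed $0<\sigma<\sqrt{2/3}$, it is NP-hard to compute $\|A\|_*$ within relative error $1/(4n)$ for $A\in\mathcal T_3(\sigma)$, even when the decomposition (1) is given.*

## 6. Conclusions

A lower bound on the smallest singular value of the factor matrix determines the worst-case ratio of every fixed level of the moment hierarchy. The smallest SDP attains this ratio, and under ETH no efficient convex relaxation improves on it. We leave open the corresponding ratio under two-sided spectral bounds, and whether nonconvex algorithms can achieve a better constant.

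## Supplementary Material

Throughout, $b=\sqrt{1-\sigma^2}$ and $P(t)=-T_m(ct)$. The polynomial $P$ vanishes at $\pm1$ and has the parity of $m$. Hence, for some polynomial $h$,

$$P(t)=(1-t^2)\,t^\iota\,h(t^2),\qquad \iota=m\bmod2. \tag{7}$$

### 7.1. Proof of Proposition 1

1. Every measure feasible for (2) satisfies $\|\mu\|_{\rm TV}\ge\int q\,d\mu=\sum_p|\lambda_p|$. Equality forces $\mu$ to be supported on $\{\pm x^p\}$. Linear independence then determines the coefficients.

2. Every pair feasible for (5) satisfies $\langle q,A\rangle=L_+(q)-L_-(q)\le L_+(1)+L_-(1)$. ∎

### 7.2. SOS Dual Certificate: The Guarantee in Theorem 1

It suffices to treat $k=\lceil m/2\rceil$. Since $\mathcal T_m(\sigma)$ shrinks as $\sigma$ grows, we may also assume $\sigma\le\sigma_m$.

The matrix $X^TX-\sigma^2I$ is positive semidefinite with diagonal entries $b^2$. It is therefore the Gram matrix of vectors $bv_p$, with $v_p\in\mathbb R^n$ of unit length. The vectors $(\sigma e_p,bv_p)\in\mathbb R^r\oplus\mathbb R^n$ have Gram matrix $X^TX$, so they are the images of the $x^p$ under an isometric embedding. By (6), we may assume

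$$x^p=(\sigma e_p,\,bv_p). \tag{8}$$

Write $x=(a,w)$, $u=\|w\|^2$ and $s_p=\operatorname{sign}\lambda_p$. Set

$$q(a,w)=\sum_pa_p^2R_p(w),\qquad R_p(w)=s_p\langle v_p,w\rangle^\iota h(u).$$

Each monomial of $q$ has degree at most $m$, with the same parity as $m$. Thus $q$ agrees on the sphere with a form of degree $m$. By (7), $q(x^p)=s_pP(b)=s_p\rho_m(\sigma)$.

We show that $1-q$ is $k$-SOS for every choice of signs. Reversing the signs then covers $1+q$.

**Lemma 1.** *There are vector-valued polynomials $F_p(w)$ and $G_p(w)$, of degrees at most $k$ and $k-1$, such that all $F_p$ coincide on $\{\|w\|=1\}$ and*

$$1-(1-u)R_p=\|F_p\|^2+(1-u)\|G_p\|^2. \tag{9}$$

*Proof.* First let $m=2k$. With $U_{k-1}(\cos\phi)=\sin k\phi/\sin\phi$, define

$$f_+=\sqrt2\,T_k(ct),\quad g_+=0,\qquad f_-=\sqrt{2(1-c^2)}\;t\,U_{k-1}(ct),\quad g_-=\sqrt2\,U_{k-1}(ct).$$

The double-angle formulas give $1\mp P=f_\pm^2+(1-t^2)g_\pm^2$. Both $f_+$ and $f_-$ have the parity of $k$. Also $f_+(1)=f_-(1)=1$, because $k\pi/(2m)=\pi/4$.

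Lift an even polynomial $\psi(t^2)$ to the scalar $\psi(u)$, and an odd polynomial $t\psi(t^2)$ to the vector $\psi(u)w$. The lifts $F_p,G_p$ of $f_{s_p},g_{s_p}$ satisfy (9). On $\|w\|=1$, every $F_p$ equals 1 if $k$ is even, and equals $w$ if $k$ is odd.

Now let $m=2k-1$. Then $1-P=(1+ct)V(ct)^2$, where $V(\cos\phi)=\cos(m\phi/2)/\cos(\phi/2)$ is a polynomial of degree $k-1$. Choose $\alpha,\beta$ with $\alpha^2+\beta^2=1$ and $2\alpha\beta=c$. With $f=(\alpha+\beta t)V(ct)$ and $g=\beta V(ct)$, we have $1-P=f^2+(1-t^2)g^2$.

Write $f=f_0(t^2)+tf_1(t^2)$, and similarly for $g$. The even and odd parts of this identity, as polynomials in $u=t^2$, read

$$1=f_0^2+uf_1^2+(1-u)(g_0^2+ug_1^2),\qquad -(1-u)h=2f_0f_1+2(1-u)g_0g_1.$$

Consequently (9) holds, for any orthogonal matrices $O_p$, with

$$F_p=O_p\big(f_0(u)s_pv_p+f_1(u)w\big),\qquad G_p=g_0(u)s_pv_p+g_1(u)w.$$

The odd part at $u=1$ gives $f_0(1)f_1(1)=0$. If $f_0(1)=0$, take $O_p=I$. Otherwise $f_1(1)=0$, and we choose $O_p$ with $O_ps_pv_p=e_1$. In either case the $F_p$ coincide on $\|w\|=1$. ∎

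By Lemma 1, $F_p=F_1+(1-u)D_p$ with $\deg D_p\le k-2$. At a point of the sphere with $a\ne0$, we have $1-u=\|a\|^2$. Average (9) with the weights $\pi_p=a_p^2/\|a\|^2$, and use

$$\sum_p\pi_p\|F_p\|^2=\Big\|\sum_p\pi_pF_p\Big\|^2+\sum_{p<j}\pi_p\pi_j\|F_p-F_j\|^2.$$

The denominators cancel, leaving

$$1-q=\Big\|F_1+\sum_pa_p^2D_p\Big\|^2+\sum_{p<j}\|a_pa_j(D_p-D_j)\|^2+\sum_p\|a_pG_p\|^2.$$

By continuity this holds on the whole sphere. Every polynomial being squared has degree at most $k$. Proposition 1 now gives

$$\|A\|_{k,*}\ge\rho_m(\sigma)\sum_p|\lambda_p|\ge\rho_m(\sigma)\|A\|_*.\qquad∎$$

### 7.3. Two Planar Lemmas

From here through Section 7.6, $0<\sigma<\sigma_m$. The first lemma gives a cheap expansion of a rank-one tensor, up to two remainder terms.

**Lemma 2.** *There are points $(y_j,t_j)$ on the unit circle and constants $\nu_j,\gamma,\gamma'$, with $\sum_j|\nu_j|=\rho_m(\sigma)$, such that for all vectors $e,v$,*

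$$(\sigma e+bv)^{\otimes m}=\sum_{j=1}^{m-1}\nu_j(y_je+t_jv)^{\otimes m}+\gamma v^{\otimes m}+\gamma'\operatorname{sym}(e\otimes v^{\otimes(m-1)}).$$

*Proof.* Put $t_j=\cos(j\pi/m)/c\in(-1,1)$ and $y_j=\sqrt{1-t_j^2}$. Let $\ell_j$ be the Lagrange basis for the $m-1$ decreasing nodes $t_j/y_j$, and set $\nu_j=(\sigma/y_j)^m\ell_j(b/\sigma)$. Interpolating the monomials of degree at most $m-2$ gives

$$\sigma^ib^{m-i}=\sum_j\nu_jy_j^it_j^{m-i}\qquad(2\le i\le m). \tag{10}$$

All terms containing $e$ at least twice therefore match. Choose $\gamma,\gamma'$ to match the other two.

The assumption $\sigma<\sigma_m$ means $b>t_1$. Thus $b/\sigma$ exceeds every node, and $\operatorname{sign}\nu_j=(-1)^{j-1}=P(t_j)$. By (7), $P(t)$ agrees on the circle $y^2+t^2=1$ with a binary form of degree $m$ divisible by $y^2$. Applying (10) to this form yields $\sum_j|\nu_j|=\sum_j\nu_jP(t_j)=P(b)$. ∎

The second lemma will supply the certificate for the measure optimization.

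**Lemma 3.** *There are $\tau,\beta,\alpha>0$ such that*

$$\tau t^m+\beta y^2t^{m-2}+\alpha y^3t^{m-3}\le1\qquad(y,t\ge0,\ y^2+t^2=1),$$

*with equality exactly at $(y,t)=(\sigma,b)$.*

*Proof.* We have $\sigma_3^2=2/3$, and $\sigma_m^2<\sin^2(\pi/m)\le2/m$ for $m\ge4$. Hence $\sigma^2<2/m$.

Let $z_0=\sigma/b$, and let $\tau_0+\beta_0\zeta$ be the tangent to $(1+\zeta)^{m/2}$ at $\zeta=z_0^2$. Then $\beta_0>0$ and $\tau_0=b^{-m}(1-m\sigma^2/2)>0$. Since $(1+\zeta)^{m/2}$ has positive second derivative, the function

$$\frac{(1+z^2)^{m/2}-\tau_0-\beta_0z^2}{(z-z_0)^2(2z+z_0)}$$

extends to a positive continuous function on $[0,\infty)$. Its limit at infinity is $1/2$ or $+\infty$, so its infimum is positive.

Choose $\eta>0$ smaller than this infimum, $1/2$ and $\beta_0/(3z_0)$. The denominator equals $2z^3-3z_0z^2+z_0^3$. With $\tau=\tau_0+\eta z_0^3$, $\beta=\beta_0-3\eta z_0$ and $\alpha=2\eta$, we obtain

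$$\tau+\beta z^2+\alpha z^3\le(1+z^2)^{m/2}\qquad(z\ge0),$$

with equality exactly at $z_0$. For $t>0$, substitute $z=y/t$. At $t=0$, the expression in the lemma is at most $\alpha<1$. ∎

### 7.4. Proof of Proposition 2

Take a finitely supported optimal measure for $B$ and an optimal dual form $C$. They give a random sign $s$ and a random unit vector $z$ with

$$B=\mathbb E[s\,z^{\otimes m}],\qquad\|C\|_\infty=1,\qquad C(z)=s\ \text{ always}.$$

**Spreading the factors.** Let $D=d^2+d^m$. For $\omega\in\{\pm d^{-1/2}\}^d$, define an isometric embedding $\mathbb R^d\to\mathbb R^D$ by

$$J_\omega z=\Big(\sqrt{1-1/m}\;z\otimes\omega,\ \ \sqrt{1/m}\;z\otimes\omega^{\otimes(m-1)}\Big).$$

For unit $z,z'$, we have $|\langle J_\omega z,J_{\omega'}z'\rangle|\le|\langle\omega,\omega'\rangle|$. Let $\Lambda=\mathbb E_\omega J_\omega^{\otimes m}$, with $\omega$ uniform. Its entries are explicit multiples of moments of independent signs, so it is computable in polynomial time.

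Write a point of $\mathbb R^D$ as $(Y,Z)$, with blocks $Y_i,Z_{i_1\dots i_{m-1}}\in\mathbb R^d$. Define

$$\widetilde C(Y,Z)=\kappa\sum_{i_1,\dots,i_{m-1}}\langle C,\,Y_{i_1}\otimes\cdots\otimes Y_{i_{m-1}}\otimes Z_{i_1\dots i_{m-1}}\rangle,$$

where $\kappa^{-1}=(1-1/m)^{(m-1)/2}m^{-1/2}$ is the maximum of $y^{m-1}t$ on the unit circle. By (3) and Cauchy–Schwarz, $|\widetilde C|\le\kappa\|Y\|^{m-1}\|Z\|$, so $\|\widetilde C\|_\infty\le1$. Substitution gives $\widetilde C(J_\omega z)=C(z)$.

**Sampling.** Let $r=D^m$. Draw independent copies $(s_p,z_p,\omega_p)$ of $(s,z,\omega)$, with $\omega$ independent of $(s,z)$. Put $v_p=J_{\omega_p}z_p$ and $\widehat B=\frac1r\sum_ps_pv_p^{\otimes m}$.

We have $\mathbb E\|\widehat B-\Lambda B\|_F^2\le1/r$. By Markov's inequality and (4), with probability at least $3/4$,

$$\|\widehat B-\Lambda B\|_*\le2D^{-1/2}. \tag{11}$$

By Hoeffding's inequality, the probability that some pair $p\ne j$ has $|\langle\omega_p,\omega_j\rangle|>d^{-1/3}$ is at most $r^2e^{-d^{1/3}/2}=o(1)$. Fix a sample that satisfies (11) and has no such pair.

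Set $n=r+D\le2^{m+1}d^{m^2}$, and regard $\mathbb R^D$ as the second summand of $\mathbb R^r\oplus\mathbb R^D$. Define $x^p$ by (8), and let

$$A=\frac1r\sum_ps_p(x^p)^{\otimes m}.$$

Then $X^TX\succeq\sigma^2I$. The coherence is at most $d^{-1/3}\le n^{-1/(4m^2)}$ for large $d$. This proves property 1.

**The dual certificate.** With the constants of Lemma 3, let

$$q(a,w)=\tau\widetilde C(w)+\sum_ps_pa_p^2\langle v_p,w\rangle^{m-3}\big(\beta\langle v_p,w\rangle+\alpha a_p\big).$$

Since $\widetilde C(v_p)=s_p$, we have $q(x^p)=s_p$. On the sphere, $\sum_p|a_p|^3\le\|a\|^3$ and Lemma 3 give

$$|q|\le\tau\|w\|^m+\beta\|a\|^2\|w\|^{m-2}+\alpha\|w\|^{m-3}\sum_p|a_p|^3\le1.$$

Equality in the second step requires $(\|a\|,\|w\|)=(\sigma,b)$ and $a=\pm\sigma e_p$ for some $p$. Equality in the first then requires $w=\pm bv_p$, with the same sign. Proposition 1 gives property 2.

**The remainder.** Apply Lemma 2 to each orthonormal pair $(e_p,v_p)$, multiply by $s_p$, and average:

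$$A=R+\gamma\widehat B+\gamma'\operatorname{sym}E,\qquad\|R\|_*\le\rho_m(\sigma),\qquad E=\frac1r\sum_ps_pe_p\otimes v_p^{\otimes(m-1)}.$$

The $e_p$ are orthonormal, so $\|E\|_F=r^{-1/2}$. By (4), $\|\operatorname{sym}E\|_*\le D^{-1/2}\le1/d$. Together with (11), this gives property 3 with $K=2|\gamma|+|\gamma'|$. ∎

### 7.5. Proofs of Theorems 1 and 2

**Lemma 4.** *For every $m\ge3$, $k\ge\lceil m/2\rceil$ and $\eta>0$, some symmetric tensor $B$ of order $m$ has $\|B\|_*=1$ and $\|B\|_{k,*}\le\eta$.*

*Proof.* We use Grigoriev's (2001) knapsack theorem, in the following rescaled form. For every sufficiently large odd $N$, there is a linear functional $L$ on polynomials of degree at most $4k$ in $N$ variables that has $L(1)=1$, is nonnegative on squares, and vanishes on multiples of each $x_i^2-1/N$ and of $\sum_ix_i$.

Since $N$ is odd, the quartic

$$g(x)=\sum_i\big(x_i^2-\|x\|^2/N\big)^2+\Big(\sum_ix_i\Big)^4$$

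is positive on the sphere. The form $\|x\|^4$ lies in the interior of the cone of sums of fourth powers of linear forms (Reznick, 1992). For small $\delta>0$, there is therefore a matrix $M$ with $\|Mx\|_4^4=\|x\|^4-\delta g(x)$. It satisfies

$$\theta:=\|M\|_{2\to4}=\max_{\|x\|=1}\|Mx\|_4<1.$$

On the other hand, $L$ vanishes on multiples of $\|x\|^2-1$ and of $\|Mx\|_4^4-1$, because both are combinations of the knapsack constraints with no increase in degree.

Let $M_\ell=M^{\otimes\ell}$. The $2\to4$ norm is submultiplicative under tensor products by Minkowski's inequality, so $\|M_\ell\|_{2\to4}\le\theta^\ell$. Take $\ell$ blocks of variables, and put

$$y=x^{(1)}\otimes\cdots\otimes x^{(\ell)},\qquad z_i=(M_\ell y)_i^2,\qquad\xi=(y,z,1)/\sqrt3.$$

The coordinates of $\xi$ have degree at most two in each block. Thus $L'(\psi)=L^{\otimes\ell}(\psi(\xi))$ is defined for $\deg\psi\le2k$. It is nonnegative on squares, because the moment matrix of $L^{\otimes\ell}$ is a Kronecker power of that of $L$. It vanishes on multiples of $\|\xi\|^2-1$, because $\|y\|^2=\prod_j\|x^{(j)}\|^2$ and $\|z\|^2=\prod_j\|Mx^{(j)}\|_4^4$.

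Hence $B_0=L^{\otimes\ell}(\xi^{\otimes m})$ satisfies $\|B_0\|_{k,*}\le1$. In independent variables $(y,z,t)$, the form $f=t^{m-3}\sum_iz_i(M_\ell y)_i^2$ has $\|f\|_\infty\le\theta^{2\ell}$ and $\langle f,B_0\rangle=3^{-m/2}$. So $\|B_0\|_*\ge3^{-m/2}\theta^{-2\ell}$. Take $\ell$ large and normalize. ∎

Pad this $B$ with zeros to an arbitrarily large dimension $d$, and apply Proposition 2. By (6) and subadditivity,

$$\|A\|_{k,*}\le|\gamma|\,\|\Lambda B\|_{k,*}+\|A-\gamma\Lambda B\|_*\le|\gamma|\eta+\rho_m(\sigma)+K/d.$$

Taking $\eta$ small and then $d$ large proves Theorem 2. With Section 7.2, this proves Theorem 1 for $\sigma<\sigma_m$. For $\sigma\ge\sigma_m$, Section 7.2 and the bound $\|\cdot\|_{k,*}\le\|\cdot\|_*$ suffice. ∎

### 7.6. Proof of Theorem 3

We use two published results.

- Under ETH, no polynomial-time algorithm approximates the $2\to4$ norm of a real matrix within any constant factor (Barak et al., 2012).
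- Given a weak membership oracle for a convex body, and explicit inscribed and circumscribed balls, one can approximately maximize a linear function over the body in polynomial time (Grötschel et al., 1988, Section 4.3).

Suppose $\mathcal N$ exists. For $t\ge1$, convexity gives

$$\mathcal N(Y+R)-\mathcal N(Y)\le\frac{\|Y+tR\|_*-\mathcal N(Y)}{t}.$$

Letting $t\to\infty$ shows that $\mathcal N$ is 1-Lipschitz in the nuclear norm. By Proposition 2, for large $d$, every $B\in S^m(\mathbb R^d)$ with $\|B\|_*=1$ therefore satisfies $\mathcal N(\gamma\Lambda B)\ge\varepsilon-K/d\ge\varepsilon/2$.

Let $\mathcal B$ be the nuclear unit ball, and let $\mathcal K=\{B:\mathcal N(\Lambda B)\le\varepsilon/4\}$. This convex set contains $(\varepsilon/4)\mathcal B$ and misses the nuclear sphere of radius $|\gamma|$. Hence

$$(\varepsilon/4)\,\mathcal B\subseteq\mathcal K\subseteq|\gamma|\,\mathcal B.$$

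The function $\mathcal N\circ\Lambda$ is convex, Lipschitz and nonpositive at 0, so approximate evaluation gives a weak membership oracle for $\mathcal K$. The required balls come from $\|B\|_F\le\|B\|_*\le d^{(m-1)/2}\|B\|_F$. Maximizing $\langle f,B\rangle$ over $\mathcal K$ thus approximates $\|f\|_\infty$ within a constant factor, in polynomial time, for every form $f$ of degree $m$.

For $f=t^{m-3}\sum_iz_i(My)_i^2$, the norm $\|f\|_\infty$ equals $\|M\|_{2\to4}^2$ times a positive constant depending only on $m$. This contradicts ETH. ∎

### 7.7. Proof of Theorem 4

For a graph with edge set $E$ and clique number $\omega$, the theorem of Motzkin and Straus (1965) gives

$$\Big\|\sum_{ij\in E}z_{ij}y_iy_j\Big\|_\infty^2=\tfrac2{27}\big(1-\tfrac1\omega\big).$$

This reduction is due to Nesterov; see Hillar and Lim (2013). After rational rescaling, it is NP-hard to distinguish cubic forms $f$ on $\mathbb R^d$ with $\|f\|_\infty\le1$ from those with $1+d^{-3}\le\|f\|_\infty\le2$.

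**Construction.** Add a coordinate direction $e_0$ on which $f$ does not depend, and fix a small constant $\delta>0$. Let $Z$ consist of the vectors $\pm e_i\pm e_j\pm e_l$ with $1\le i,j,l\le d$. Let $V$ consist of the normalizations of $\pm(e_0+j\delta z)$, for $z\in Z$ and $0\le j\le3$. For $v\in V$, (3) gives $f(v)=O(\delta^3)$ and $\|\nabla f(v)\|=O(\delta^2)$, with absolute constants.

The function $\tau(t)=(3t^2-1)/(2t^3)$ has a simple zero at $1/\sqrt3$. Choose $b_v=1/\sqrt3+O(\delta^3)$ with $\tau(b_v)=f(v)$, and put $\sigma_v=\sqrt{1-b_v^2}$. For small $\delta$, every $\sigma_v$ exceeds $\sigma$ by a fixed margin.

For each $v$, create $N=d^{10}$ factors $x^p=(\sigma_ve_p,b_vv)$, each with its own new coordinate $a_p$, and write $v_p=v$. Let $r=N|V|$ and $n=r+d+1$. Then $A=\frac1r\sum_p(x^p)^{\otimes3}$ lies in $\mathcal T_3(\sigma)$.

**If $\|f\|_\infty\le1$, then $\|A\|_*=1$.** Define

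$$u_v=\frac{3b_vv-b_v^2\nabla f(v)}{\sigma_v^2},\qquad g_v(w)=f(w)+(1-\|w\|^2)\langle u_v,w\rangle.$$

Euler's identity and $f(v)=\tau(b_v)$ give $\langle u_v,v\rangle=3/(2b_v)$. It follows that $g_v(b_vv)=1$ and $\nabla g_v(b_vv)=0$.

We claim that $g_v\le1$ on the unit ball. By reflection, we may assume that $v$ is near $e_0$. Then $u_v=\frac{3\sqrt3}2e_0+O(\delta)$. Write $w=(w_0,w')$, and compare $g_v$ with

$$g(w)=f(w')+\tfrac{3\sqrt3}2(1-\|w\|^2)w_0.$$

At $e_0/\sqrt3$, the Hessian of $g$ is $\operatorname{diag}(-9,-3,\dots,-3)$. Its third derivative is bounded by an absolute constant. For small $\delta$, the function $g_v$ is therefore concave on a ball $U$ of fixed radius around this point, and $b_vv\in U$. This proves the claim on $U$.

With $s=\|w'\|$, we also have

$$g\le s^3+\tfrac{3\sqrt3}2(1-w_0^2-s^2)w_0\le s^3+(1-s^2)^{3/2}\le1.$$

The middle expression equals 1 only at $(w_0,s)=(1/\sqrt3,0)$ and $(0,1)$. When $|w_0|\le1/4$, the bound $s^3\le\|w\|^2$ gives $1-g\ge(1-\|w\|^2)/3$. By compactness in the two variables $(w_0,s)$, there is thus an absolute $c_0>0$ with $1-g\ge c_0(1-\|w\|^2)$ outside $U$. Since $g_v-g=O(\delta)(1-\|w\|^2)$, the claim follows for small $\delta$.

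The cubic $f(w)+\sum_pa_p^2\langle u_{v_p},w\rangle$ is at most $\max_vg_v(w)\le1$ on the sphere, and equals 1 at every $x^p$. Hence $\|A\|_*=1$.

**If $\|A\|_*\ge1-1/r$, then $\|f\|_\infty<1+d^{-3}$ for large $d$.** Let $q$ be an optimal dual form, so that $\sum_p(1-q(x^p))\le1$. Fix $v$, put $\eta=N^{-1/2}$, and average over the copies of $v$:

$$\bar q(y,t)=\frac1N\sum_{p:\,v_p=v}q(ye_p,tv)=\alpha y^3+\beta y^2t+\kappa yt^2+q(0,v)t^3.$$

The average of these $e_p$ has norm $\eta$, so $|\kappa|\le3\eta$ by (3).

The cubic $\bar q$ is bounded by 1 on the circle and is at least $1-\eta^2$ at $(\sigma_v,b_v)$. Its second angular derivative is at most 9 in absolute value, so its angular derivative at that point is $O(\eta)$. With Euler's identity, its gradient there is $3(\sigma_v,b_v)+O(\eta)$. That is,

$$3\alpha\sigma_v^2+2\beta\sigma_vb_v=3\sigma_v+O(\eta),\qquad\beta\sigma_v^2+3q(0,v)b_v^2=3b_v+O(\eta).$$

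Comparison with $\bar q(-\sigma_v,b_v)\le1$ gives $\alpha\ge-O(\eta)$. The first equation then gives $\beta\le3/(2b_v)+O(\eta)$. The second gives

$$q(0,v)\ge\tau(b_v)-O(\eta)=f(v)-O(\eta).$$

Applying this to $-v$ as well shows that the cubic $H=q(0,\cdot)-f$ is $O(\eta)$ on $V$.

The third finite difference of $j\mapsto H(e_0+j\delta z)$ is $6\delta^3H(z)$. Since $\delta$ is fixed, $H=O(\eta)$ on $Z$. By polarization, every tensor entry of the restriction of $H$ to $\mathbb R^d$ is $O(\eta)$. Therefore $\|f\|_\infty\le1+O(d^{3/2}\eta)=1+O(d^{-7/2})$, as claimed.

The two cases give $\|A\|_*=1$ and $\|A\|_*<1-1/n$, respectively. Finally, round the factors to rational vectors within distance $n^{-2}$, absorbing their lengths into the coefficients. The margin in $\sigma_v$ preserves (1), and the nuclear norm changes by $O(n^{-2})$. An estimate with relative error $1/(4n)$ still distinguishes the two cases. ∎
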